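# Learning search predictors from short episodes

Claude

*Autonomous unpublished manuscript*

**Abstract** A search predictor reads the context of an episode and recommends moves of a game, or arms of a bandit. We ask how long training episodes must be if the predictor is to guide a search of $n$ trials at test time. Training uses $T$ episodes of $m$ trials each, drawn from an arbitrary unknown distribution. For minimax trees with noisy playouts, and predictors that keep $b$ moves in each position, we determine the least sufficient $m$ up to logarithmic factors, as a function of $T$, the depth and the winning margin. For $b=2$ and constant margin it is

$$\max\left\{n^{0.663\ldots},\ \frac{n}{(\log T)^{0.507\ldots}}\right\}.$$

The lower bound interpolates between the Saks–Wigderson bound for alpha-beta search and the approximate degree of formulas. For $K$-armed bandits with episode context, suppose that some predictor in a finite class has expected inverse weight at most $W$ on the optimal arm. We show that the minimax test regret is $\tilde\Theta(\min\{n,\sqrt{Kn},n\sqrt{W/H}\})$, where $H=\min\{n,m^2,m\log T\}$. The horizon $H$ does not depend on $K$ or $W$.

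**Keywords** Computational learning theory · Game tree search · Multi-armed bandits · PUCB · Approximate degree

**Mathematics Subject Classifications** 68Q32 · 68T05 · 68T20

## 1 Introduction

A predictor helps a search by letting it ignore most of its options. Rosin [17] made this precise for the stochastic multi-armed bandit. Before an episode of $n$ trials, a predictor reads a context and puts weights $M_i$ on the $K$ arms. His policy PUCB then has regret $O(\sqrt{n\log n}/M_*)$, where $M_*$ is the weight of the optimal arm. The motivating application is computer Go, where the predictor selects moves throughout a game tree.

The predictor must first be learned. Rosin's procedure spends about $Kn$ pulls on each training episode to identify a near-optimal arm. His paper closes by observing that methods which need such labels appear to require training episodes longer than test episodes, and it asks whether weaker information could suffice. Practice has since gone in the other direction. AlphaZero trains with 800 simulations per move and plays with far larger searches [20].

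A short search cannot tell which moves a long search will need in a given position. However, a learner only has to compare predictors on average over positions. We determine how much this helps, both for game trees and for Rosin's bandit model. In both, polynomially many episodes allow training to be shorter than testing by at most polylogarithmic factors in the worst case. More episodes allow much shorter ones, at a rate that we determine, down to a floor that no amount of data overcomes. The rate and the floor are different for trees and for bandits.

Work on bandits since [17] has characterized the regret attainable with given preferences among arms [15], and has learned such preferences across episodes [4, 13]. We borrow the greedy submodular approach of [4] in Section 4. Kwon et al. [14] learn mixtures of finitely many bandits from moments observable within episodes. These works learn and evaluate on episodes of the same length.

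The closest statistical results concern a population of $T$ coins, each tossed $m$ times. The distribution of their biases can be recovered to accuracy about $\max\{1/m,1/\sqrt{m\log T}\}$ over a wide range of parameters [21, 23]. That problem has one parameter per episode. Here the means may be arbitrarily correlated, the number of relevant means can grow with $n$, and the learner must find out which are relevant.

Our upper bounds use the approximating polynomials that come from quantum formula evaluation [5, 16], although all our procedures are classical. The duality between polynomial approximation and indistinguishability appears in [7], and Huang and Viola [11] study trade-offs between the degree of a polynomial and the size of its coefficients. We need such a trade-off for adaptive procedures with noisy observations. Adaptivity is what brings the alpha-beta exponent into the answer.

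**Goals and outline of paper** We seek matching upper and lower bounds, with no regularity assumption on the distribution of episodes. The lower bounds should allow any training procedure and any test policy. Section 2 shows how to trade episode length for variance. Section 3 proves our main result, for game trees. Section 4 treats bandits with episode context.

## 2 Estimates from short episodes

### 2.1 Definitions

An *episode* consists of a context $z$ and a payoff distribution on $[0,1]$ for each arm. Write $\mu$ for the vector of means. The agent sees $z$ and pulls arms adaptively, receiving independent payoffs. Episodes are drawn independently from an unknown distribution $Q$. Training consists of $T$ episodes with at most $m$ pulls each, and may adapt across episodes. Performance is measured on a fresh test episode.

During training we replace a payoff $x$ by a coin with bias $x$. Our lower bounds also use Bernoulli payoffs. Logarithms are natural unless marked otherwise.

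A *check* is a randomized procedure that pulls arms and then accepts or rejects. More generally, let $\mathcal E(m,A)$ be the set of functions $\mu\mapsto E_\mu X$, where $X\in[-A,A]$ is the output of a randomized procedure making at most $m$ pulls. These functions are polynomials of degree at most $m$. Independent runs estimate products, and random selection estimates sums. So if $f\in\mathcal E(m,A)$ and $f'\in\mathcal E(m',A')$, then

$$ff'\in\mathcal E(m+m',AA'),\qquad f+f'\in\mathcal E(\max\{m,m'\},A+A').$$

### 2.2 Polynomials in checks

We use two published results, with $0<\eta\le1/3$.

**Fact 1** Let $F$ be a read-once AND/OR formula on $k$ possibly negated variables. Let $\tilde F(y)$ be its acceptance probability on independent bits with means $y$. Some multilinear polynomial of degree $O(\sqrt k\log(1/\eta))$ is within $\eta$ of $\tilde F$ on $[0,1]^k$ [5, 16]. Every polynomial within $1/3$ of $F$ on $\{0,1\}^k$ has degree $\Omega(\sqrt k)$ [1].

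The upper bound is usually stated on $\{0,1\}^k$. It extends to $[0,1]^k$ by multilinearity.

**Fact 2** [10] For $0<v<1/2$, some polynomial of degree $O(v^{-1}\log(1/\eta))$ maps $[0,1]$ into $[0,1]$, is at most $\eta$ on $[0,\frac12-v]$, and is at least $1-\eta$ on $[\frac12+v,1]$.

**Lemma 1** *Let $y_1,\dots,y_k$ be acceptance probabilities of checks with at most $B$ pulls each. If $p$ has degree at most $D$ and $|p|\le2$ on $[0,1]^k$, then $p(y_1,\dots,y_k)\in\mathcal E(DB,\,2(12k+12)^D)$.*

*Proof* Expand $p$ in products of shifted Chebyshev polynomials $T_r(2y_j-1)$. There are at most $(k+1)^D$ products. By orthogonality, each coefficient has absolute value at most $2\cdot2^D$. The absolute values of the coefficients of $T_r(2y-1)$ sum to $T_r(3)\le6^r$. Hence the absolute values of the monomial coefficients of $p$ have sum $A\le2(12k+12)^D$.

Choose a monomial with probability proportional to the absolute value of its coefficient, and run an independent check for each factor. If all accept, output $A$ times the sign of the coefficient. Otherwise output 0. □

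A *soft threshold at $\theta$ of width $e$* for arm $i$ is a function $\phi(\mu_i)\in[0,1]$ that is at most $\eta$ for $\mu_i\le\theta-e$ and at least $1-\eta$ for $\mu_i\ge\theta+e$.

**Lemma 2** *For $0<e\le1$, a soft threshold can be obtained in either of these forms:*

*(a) the acceptance probability of a check with $O(e^{-2}\log(1/\eta))$ pulls;*

*(b) for any integer $B\ge1$, $P(y)$, where $y$ is the acceptance probability of a check with at most $B$ pulls, and $P:[0,1]\to[0,1]$ is a polynomial of degree $O((1+1/(e\sqrt B))\log(1/\eta))$.*

*Proof* If $\theta\notin[0,1]$, use a constant. Otherwise one pull gives a coin with bias $\frac12+\frac12(\mu_i-\theta)$. A majority vote and Hoeffding's inequality give (a). For (b), take the majority of the largest odd number of coins not exceeding $B$. When $|\mu_i-\theta|\ge e$, it is correct with probability $\frac12+\Omega(\min\{1,e\sqrt B\})$. Apply Fact 2. □

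## 3 Game tree episodes

### 3.1 Definitions

Fix $b\ge2$. Constants in this section may depend on $b$. The arms are the leaves of a complete $K$-ary tree of depth $d\ge1$, with $K\ge b$. Levels alternate between the players Max and Min, starting with Max. A pull is a playout from a leaf. The *winner* is Max if the minimax value of the means exceeds $1/2$, and Min otherwise.

A *predictor* maps the context and a node to a set of $b$ moves. Let $V(M,M')$ be the value when Max is restricted to predictor $M$ and Min to $M'$. This restricted tree has $s=b^d$ leaves.

Fix a margin $0<\epsilon\le1/16$. A predictor is *sound* on an episode if the winner, using only its moves against an unrestricted opponent, can force a leaf whose mean is at least $\epsilon$ from $1/2$ in the winner's favor. The learner is given a class of $N$ predictors. At test time it must name the winner.

Let

$$\lambda=\frac{b-1+\sqrt{b^2+14b+1}}4,\qquad \alpha=\log_b\lambda .$$

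Then $\lambda^2=\frac{b-1}2\lambda+b$, $\ b/2<\lambda<b$, and $1/2<\alpha<1$.

**Fact 3** [18] Alpha-beta search with random move order evaluates any complete alternating $b$-ary Boolean tree of height $h$, reading $O(\lambda^h)$ leaves in expectation.

Thus, up to logarithmic factors, a known sound predictor lets us name the winner with

$$n=s^\alpha/\epsilon^2$$

pulls. We will show that the training length needed is $m_*(\log T)$, where

$$m_*(L)=\begin{cases}s^\alpha/(\epsilon^2L^{2\alpha-1}),&1\le L\le\sqrt s,\\ s/(\epsilon^2L),&\sqrt s\le L\le\sqrt s/\epsilon,\\ \sqrt s/\epsilon,&L\ge\sqrt s/\epsilon.\end{cases}\tag{1}$$

**Theorem 1** *Let $0<\delta<1/2$, $\ 1\le L\le\sqrt s/\epsilon$, and $\Lambda=\log(s/(\epsilon\delta))$. There is a training procedure with*

$$m=O(\Lambda^3m_*(L)),\qquad T=O\left(N^2\delta^{-2}\log(2N/\delta)\right)e^{O(\Lambda^3(L-1))}$$

*and the following guarantee. Suppose some predictor in the class is sound with probability at least $1-\gamma$. Then, with probability at least $1-\delta$, the procedure selects a predictor with which alpha-beta search names the winner with probability at least $1-2\gamma-\delta$, using $O(\Lambda^2n)$ pulls.*

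**Theorem 2** *There is a constant $C$ with the following property. Suppose $n'\ge1$, $\ K\ge20n'$, $\ T\ge3$, $\ s\ge(\log K)^C$, and*

$$m\le m_*(\log T)/(\log K)^C.$$

*There is a class of $K$ predictors for which every training procedure, followed by any test procedure with $n'$ pulls, errs with probability at least $1/3$ on some distribution $Q$. Under this $Q$, one of the predictors is sound with probability at least $1-1/K$.*

To compare the theorems, take $K$, $N$ and $1/\epsilon$ polynomial in $s$, with $N\ge K\ge20n'$ and $T\ge N^3$. They then match up to powers of $\log n$, even if the test budget $n'$ is polynomially larger than $n$.

For example, $b=2$ gives $\alpha=0.7537\ldots$. With constant margin and $m=n^a$, learning is impossible for $a<1/(2\alpha)=0.663\ldots$. For $1/(2\alpha)<a<1$, the number of episodes needed satisfies

$$\log T=n^{(1-a)/(2\alpha-1)+o(1)}.$$

### 3.2 Training by tournament

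Set $\eta=c\delta$ for a small constant $c$. We first estimate the outcome of one restricted game, using alpha-beta search near the leaves and a polynomial near the root.

**Lemma 3** *For a $b$-ary tree with $s$ leaves and value $V$, and any $\theta$, there is*

$$f\in\mathcal E\left(O(\Lambda^3m_*(L)),\ e^{O(\Lambda^3(L-1))}\right)$$

*with values in $[-\eta,1+\eta]$, such that $f\ge1-\eta$ when $V\ge\theta+\epsilon/4$ and $f\le\eta$ when $V\le\theta-\epsilon/4$.*

*Proof* Call a node *clear* if its value is at least $\epsilon/4$ from $\theta$. By monotonicity, a clear node is classified correctly if we propagate Boolean labels upward from a lower level on which all clear nodes have correct labels.

A subtree of height $h$ has a check with $O(\Lambda^2\lambda^h/\epsilon^2)$ pulls and error at most $\eta/(2s)$ when its root is clear. To obtain it, label leaves on demand using Lemma 2(a). Stop alpha-beta search at twice its worst-case expected cost, and allow $O(\Lambda)$ restarts.

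Suppose $L\le\sqrt s$. If $L<2$, use this check on the whole tree. Otherwise let $k$ be least with $b^k\ge L^2$, and use the check at each node of depth $k$. Apply Fact 1, with error $\eta/2$, to the formula above these nodes. A union bound gives the required accuracy. The degree is $O(L\Lambda)$, so Lemma 1 gives outputs bounded by $e^{O(L\Lambda^2)}$ and length

$$O(L\Lambda^3\lambda^{d-k}/\epsilon^2)=O(\Lambda^3m_*(L)).$$

If $L>\sqrt s$, use Lemma 2(b) at each leaf with $B=\lceil s/(\epsilon L)^2\rceil$ and error $\eta/(2s)$. Its degree is $O(\Lambda L/\sqrt s)$. Composing with Fact 1 for the whole tree gives degree $O(\Lambda^2L)$. Lemma 1 gives length $O(\Lambda^2s/(\epsilon^2L))$ and outputs bounded by $e^{O(\Lambda^3L)}$. □

*Proof of Theorem 1* Apply Lemma 3 to the game with value $V(M,M')$. Let $u(M,M')=f$ for $\theta=\frac12+\frac34\epsilon$, and let $w(M,M')=1-f$ for $\theta=\frac12-\frac34\epsilon$. Define

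$$\sigma(M,M')=u(M,M)\,u(M,M')+w(M,M)\,w(M',M).$$

This score asks whether the side that wins in self-play under $M$ still wins when its opponent switches to $M'$. The training procedure is:

1. **For each ordered pair, estimate $E_Q\sigma(M,M')$ to within $\eta$ on fresh episodes.**
2. **Select the predictor $\hat M$ whose smallest estimated score is largest.**

Hoeffding's inequality gives the stated $T$, with total failure probability at most $\delta$.

Let $G_M$ be the event that $V(M,M)$ favors the true winner by at least $\epsilon/2$. On every episode the following hold up to $O(\eta)$:

- We have $0\le\sigma(M,M')\le1$, because one of $u(M,M)$ and $w(M,M)$ is near zero.
- If $M$ is sound, then $\sigma(M,M')=1$ for every $M'$.
- If $M'$ is sound and $G_M$ fails, then $\sigma(M,M')=0$. For instance, if Max is the winner, both $w(M',M)$ and $u(M,M)$ are near zero.

Let $M^*$ be sound with probability at least $1-\gamma$. The first two properties and the selection rule give $E\sigma(\hat M,M^*)\ge1-\gamma-O(\eta)$. The first and third give $E\sigma(\hat M,M^*)\le\Pr(G_{\hat M})+\gamma+O(\eta)$. Hence $\Pr(G_{\hat M})\ge1-2\gamma-O(\eta)$. On $G_{\hat M}$, the alpha-beta check from Lemma 3 with $\theta=1/2$ names the winner with error at most $\eta$. □

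### 3.3 Shorter episodes do not suffice

**Outline of proof** The proof of Theorem 2 has three parts.

- **Few subtrees can be resolved.** On suitable random trees, a procedure needs about $\lambda^h/\epsilon^2$ pulls for each subtree of height $h$ whose value affects it. It is exponentially unlikely to do much better (Lemmas 4 and 5).
- **Large outputs do not compensate.** A short estimator of the winner would therefore give a polynomial of impossibly low degree for the top of the tree. A separate argument handles very large $T$ (Lemma 6).
- **The winning move can be hidden.** Duality gives winning and losing trees that training cannot distinguish. We put a winning tree under one of $K$ moves.

**Notation** Label a node 1 if the player to move wins, and 0 otherwise. Given the root label, generate a tree of height $h$ as follows. Each internal node *marks* one uniformly random child. Unmarked children have label 1, and the marked child has the opposite label to its parent. This is the hard distribution of [18]. Following marks from the root leads to the *key leaf*. Given the marks, it is the only leaf whose label depends on the root label. Procedures can read leaf labels but cannot see marks.

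Counting sensitive leaves goes back to [12], and simulation up to a hidden sensitive leaf is the idea behind sabotage complexity [6, 19]. The next lemma puts the Saks–Wigderson induction in the form we need.

**Lemma 4** *For either root label and every procedure,*

$$\Pr(\text{the key leaf is read})\le2\lambda^{-h}\,E[\text{number of leaves read}].$$

*Proof* Charge $c_0=1$ for reading a 0 and $c_1=\lambda/b$ for reading a 1. Both charges lie in $[1/2,1]$, and

$$bc_1=\lambda c_0,\qquad c_0+\tfrac{b-1}2c_1=\lambda c_1.$$

We show that the expected charge is at least $\lambda^h/2$ times the probability of reading the key leaf. This is clear for $h=0$.

Given a procedure for height $h$, simulate it at height $h-1$. Draw the last level of marks privately, and read a node $v$ only when the procedure reads its marked child. The probability of reading the key leaf is unchanged. It suffices to show that the expected charge below each $v$ is at least $\lambda$ times the simulator's expected charge at $v$.

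Condition on the procedure's coins and on all marks except that of $v$. Let $j$ be the number of children of $v$ that would be read if all had label 1. The marked child is read with probability $j/b$. If $v$ has label 0, the charge is $jc_1=(j/b)\lambda c_0$. If it has label 1, the expected charge is at least

$$\frac jbc_0+c_1\sum_{i=1}^j\left(1-\frac ib\right)\ge\frac jb\left(c_0+\frac{b-1}2c_1\right)=\frac jb\lambda c_1.\qquad\square$$

Now consider a $b$-ary game of depth $k+h+1$. For $\zeta\in\{0,1\}^{b^k}$, define a distribution $\nu_\zeta$ on its means. Give the nodes at depth $k$ the labels $\zeta$, and independently generate $h$ further levels as above.

Call the resulting nodes at depth $k+h$ *terminals*. Two leaves below each terminal have means $\theta+w$ and $\theta-w$. Here $\theta=\frac12-\epsilon$ if Max moves, and $\theta=\frac12+\epsilon$ if Min moves. For label 0 take $w=0$, and for label 1 take $w=\pm2\epsilon$ with a random sign. Any other leaves have the worst possible mean for the mover. Each terminal then has value $\frac12\pm\epsilon$, in agreement with its label.

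**Lemma 5** *For $f\in\mathcal E(m,A)$ and any integer $D\ge0$, the function $\zeta\mapsto E_{\nu_\zeta}f$ is uniformly within*

$$A\,2^{-D}\exp(50\epsilon^2m\lambda^{-h})$$

*of a polynomial of degree at most $D$.*

*Proof* **From pulls to reads.** Let $P_0(t)$ and $P_1(t)$ be the likelihoods, under the two labels, of a history $t$ of $r$ pulls below one terminal. The ratio $P_1(t)/P_0(t)$ averages the likelihood ratios for the two signs of $w$, so it is at least their geometric mean. Each pull contributes a factor at least $1-\kappa$ to that mean, where $\kappa=25\epsilon^2$. Thus

$$R(t):=P_1(t)-(1-\kappa)^rP_0(t)\ge0.$$

Simulate the pulls as follows. At each pull below an unread terminal, read its label with probability $\kappa$. While the label is unread, or if it is 0, answer according to $P_0$. Once it is known to be 1, give outcome $y$ with probability proportional to $R(ty)$.

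Under label 1, induction shows that history $t$ has likelihood $R(t)$ jointly with the label having been read. The inductive step is the identity

$$R(t)+\kappa(1-\kappa)^rP_0(t)=\sum_yR(ty).$$

The unread case contributes $(1-\kappa)^rP_0(t)$, so the simulation has exactly the right law.

**Few key terminals are read.** We use a product potential, in the spirit of [9]. Fix $\zeta$. The *state* $\omega$ of a subtree rooted at depth $k$ records the terminals read and their labels. Let $\Phi(\omega)$ be the maximum, over ways of continuing to read that subtree, of

$$\Pr(\text{its key terminal is read by the end}\mid\omega)-2\lambda^{-h}E[\text{further reads}\mid\omega].$$

Lemma 4 gives $\Phi(\emptyset)=0$. Stopping at once shows that $\Phi(\omega)$ is at least the conditional probability that the key has already been read. By the definition as a maximum, any one read raises $\Phi$ by at most $2\lambda^{-h}$ in expectation.

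Let $J$ be the total number of keys read. Given the simulator's view, the subtrees remain independent. Each pull causes a read with probability at most $\kappa$, so for the final states $\omega_i$,

$$E\,2^J\le E\prod_i(1+\Phi(\omega_i))\le(1+2\kappa\lambda^{-h})^m.\tag{2}$$

**From reads to a polynomial.** Treat the marks as private randomness. The simulation is then a randomized decision tree on $\zeta$, which queries $\zeta_i$ only when the $i$th key is read. Make it output 0 if it attempts more than $D$ queries. Its expected output is now a polynomial of degree at most $D$. The change is at most $A\Pr(J>D)$, which (2) and Markov's inequality bound as claimed. □

Set $\beta=1/(2b^2)$. For a $b$-ary game with value $V(\mu)$ and either player at the root, call $p$ a *separator* if $|p|\le2/\beta$ for all $\mu$, $\ p\ge1$ when $V\ge\frac12+\epsilon$, and $p\le-1$ when $V\le\frac12-\epsilon$.

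**Lemma 6** *If $s$ exceeds a suitable constant, $L\ge1$, and $\mathcal E(m,e^L)$ contains a separator for a game with $s$ leaves, then $m=\Omega(m_*(L))$.*

*Proof* Facts 1 and 2 give a constant $c>0$ with the following property:

(∗) If a polynomial has the sign of a read-once formula on $r$ variables, and has absolute value between $1/2$ and $3/\beta$ on all Boolean inputs, then its degree is at least $c\sqrt r$.

**Small $L$.** Let $D=\lceil4L\rceil$, and let $k$ be least with $cb^{k/2}>D$. Thus $b^k=\Theta(L^2)$. Suppose $k\le d-1$, and set $h=d-k-1$. If $50\epsilon^2m\lambda^{-h}\le L$, Lemma 5 approximates $E_{\nu_\zeta}p$ in degree $D$ with error at most $e^{2L}2^{-4L}<1/2$. This contradicts (∗) for the top $k$ levels. Therefore

$$m=\Omega\left(\epsilon^{-2}L(s/L^2)^\alpha\right)=\Omega(m_*(L)).$$

**Large $L$.** Otherwise $L=\Omega(\sqrt s)$, and it suffices to prove

$$m=\Omega\left(\max\{s/(\epsilon^2L),\ \sqrt s/\epsilon\}\right).\tag{3}$$

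Put $L'=\min\{L,m\}$, $\ D=\sqrt{mL'}$, and $y_0=\sqrt{L'/m}$. If $y_0<5\epsilon$, then $L'=L$ and $m>L/(25\epsilon^2)$, which implies (3). So assume $y_0\ge5\epsilon$.

For $\zeta\in\{-1,1\}^s$, consider the trigonometric polynomial

$$g(\omega)=p\left(\tfrac12\mathbf 1+\tfrac12\zeta\sin\omega\right).$$

It has degree at most $m$ and is bounded by $2/\beta$ on the real line. When $\operatorname{Im}\omega=y$, the two formal outcome probabilities of a pull have absolute values summing to $\cosh y$. Summing over transcripts gives $|g(\omega)|\le e^{L+my^2/2}$. It follows that

$$|g(\omega)|\le(2/\beta)e^{2D|y|}\qquad(|y|\le y_0).$$

For $L\le m$ this is Hadamard's three-lines theorem. For $L>m$ it is the standard growth bound for a trigonometric polynomial of degree $m$.

Write $p(\frac12\mathbf 1+t\zeta)=\sum_jp_j(\zeta)t^j$, where $p_j$ is homogeneous of degree $j$. On the circle $|t|=2\epsilon$ we have $|\arcsin2t|\le5\epsilon$. Cauchy's estimate gives

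$$|p_j(\zeta)|\epsilon^j\le(2/\beta)e^{10\epsilon D}2^{-j}.$$

Truncation at degree $O(\epsilon D+1)$ therefore approximates $p(\frac12\mathbf 1+\epsilon\zeta)$ within $1/2$. By (∗), $D=\Omega(\sqrt s/\epsilon)$. Since $D\le m$ and $D^2\le mL$, this gives (3). □

*Proof of Theorem 2* Let $r=\lceil\log_2\log_2K^2\rceil$. Consider a $b$-ary game of depth $d-1-2r$, with Min at the root. It has $s'=s/(\log K)^{O(1)}$ leaves. Let $Y_1$ be the set of mean vectors with value at least $\frac12+\epsilon$, and $Y_0$ the set with value at most $\frac12-\epsilon$. Set $\xi=1/(20Tb^{2r})$.

**Two indistinguishable distributions.** We claim that there are distributions $P_0,P_1$ on mean vectors such that $P_j(Y_j)\ge1-\beta$ and

$$|E_{P_1}f-E_{P_0}f|\le\xi\quad\text{for all }f\in\mathcal E(m,1).\tag{4}$$

The set $\mathcal E(m,1)$ is symmetric and is the convex hull of finitely many polynomials. If the claim fails, the minimax theorem gives one $f$ with $E_{P_1}f-E_{P_0}f>\xi$ for all admissible pairs. Put $\Gamma=\min_{Y_1}f-\max_{Y_0}f$. Taking each $P_j$ to be supported on two extreme points gives

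$$(1-\beta)\Gamma-\beta(\max f-\min f)>\xi.$$

Hence $\Gamma>\xi$ and $\max f-\min f\le\Gamma/\beta$. So $(2f-\min_{Y_1}f-\max_{Y_0}f)/\Gamma$ is a separator in $\mathcal E(m,4/\xi)$.

Replacing $s$ by $s'$ and $\log T$ by $\log(4/\xi)$ lowers (1) by at most a factor $(\log K)^{O(1)}$. For large $C$, this separator contradicts Lemma 6. The claim follows.

**Amplification.** As in [22], add $2r$ levels above independent copies of $P_j$, and call the result $P_j'$. If each copy misses its intended margin with probability at most $x\le\beta$, two added levels reduce this probability to at most $(bx)^2$. So $P_j'$ misses its margin with probability at most $2^{-2^r}\le K^{-2}$. Replacing one copy at a time in (4) shows that $m$-pull transcripts under $P_0'$ and $P_1'$ have total variation distance at most $b^{2r}\xi$.

**The learning problem.** Place one such tree under each of the $K$ root moves, using the first $b$ moves at subsequent nodes. A player who first departs from these moves enters a subtree in which every leaf has the worst possible mean for that player. Predictor $M^g$ keeps the first $b$ moves below the root, and includes move $g$ at the root. The context is constant.

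Under $Q_\emptyset$, the $K$ trees are independent draws from $P_0'$. Under $Q_g$, a fair coin decides whether tree $g$ is drawn from $P_1'$ instead. With probability at least $1-1/K$, all trees meet their margins. In that case the coin determines the winner and $M^g$ is sound.

The training transcripts under $Q_g$ and $Q_\emptyset$ have total variation distance at most $Tb^{2r}\xi=1/20$. Suppose training used $Q_\emptyset$. At test time, the two outcomes of the coin can be coupled until the procedure first pulls a leaf below $g$. Averaged over $g$, this happens with probability at most $n'/K$. The average error is therefore at least

$$\frac12\left(1-\frac{n'}K\right)-\frac1{20}-\frac1K>\frac13.\qquad\square$$

## 4 Multi-armed bandit episodes

We return to the model of [17]. There are $K$ arms, and a predictor maps the context to positive weights $M_i$ summing to 1. Let $M_*$ be the largest weight on an optimal arm. The regret of a test episode is $n\mu_*$ minus its expected payoff, where $\mu_*=\max_i\mu_i$.

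The learner is given $W$ and a class of at most $N$ predictors, one of which satisfies $E_Q[1/M_*]\le W$. Let $\mathcal R$ be the minimax expected test regret for the worst such class. Other notation in this section is independent of Section 3.

**Theorem 3** *There is a constant $C$ such that, for $8\le W\le K\le N$, $\ n\ge2$, $\ m\ge1$ and $T\ge(Kn\log N)^C$,*

$$\mathcal R=\tilde\Theta\left(\min\left\{n,\ \sqrt{Kn},\ n\sqrt{W/H}\right\}\right),\qquad H=\min\{n,\ m^2,\ m\log T\}.$$

*The notation $\tilde\Theta$ hides powers of $\log(Kn)$.*

In particular, training episodes of length $\sqrt n$ give regret $\tilde O(\sqrt{Wn})$ once $T$ is large enough. Up to logarithmic factors, this is the minimax regret with the predictor known, when $W\le n$.

### 4.1 Training a predictor for PUCB

We use the following part of Theorem 2 of [17]. Run PUCB on $k$ arms with weights $0<M_a\le1$ of total $Z$. Its regret to any arm $a$ is at most

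$$4\sqrt{n\log n}\left(\sqrt Z+\sqrt{1/M_a}\right)^2+5k.\tag{5}$$

Let $\Lambda=\log(Kn)$.

**Lemma 7** *There is a constant $c$ such that the following holds for positive integers $B,L$ with $H_0=BL^2\le n$. Training with $m\le\Lambda^cLB$ and $T\le(Kn)^c(\log N)e^{\Lambda^c(L-1)}$ can achieve regret $\tilde O(n\sqrt{W/H_0})$.*

*Proof* Set $\tau=8\sqrt{\log n/(H_0W)}$. We may assume $\tau W\le1/2$, since otherwise the trivial bound $n$ suffices. Take $\eta$ to be a sufficiently small inverse polynomial in $Kn$.

An *item* $a=(M,j)$ selects the arm with the $j$th largest weight under predictor $M$. Write $\mu_a$ for its mean. Give it penalty $e_a=\tau(j+W)$ and cost $c_a=1/(j+W)$, and discard items with $e_a>1$.

For $\theta\in\{\tau,2\tau,\dots\}\cap(0,1]$, let $\phi_{a,\theta}$ be a soft threshold at $\theta+2e_a$ of width $e_a$. Use Lemma 2(a) if $e_a^2B\ge1$, and Lemma 2(b) otherwise. For a set $S$ of items define

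$$U(S)=\max\left\{0,\max_{a\in S}(\mu_a-e_a)\right\},\qquad F(S)=\tau\sum_\theta\Big(1-\prod_{a\in S}(1-\phi_{a,\theta})\Big).$$

Then $F(S)\le U(S)+\eta|S|$. The function $\bar F=E_QF$ is monotone and submodular, with values in $[0,1]$.

The items $S^*$ of the promised predictor have total cost at most $\Lambda$. An optimal arm has rank $j_*\le1/M_*$, so

$$\bar F(S^*)\ge E\mu_*-3\tau E(j_*+W)-\tau-\eta\ge E\mu_*-7\tau W.$$

Starting from $S=\emptyset$, the training procedure is:

1. **Estimate every gain $\bar F(S\cup\{a\})-\bar F(S)$ to within $\tau^2/(2\Lambda)$, on fresh episodes.**
2. **Add the unused item with the largest ratio of estimated gain to cost.**
3. **Repeat until the total cost reaches $\Lambda\log(1/\tau)$ or no items remain.**

The total cost is at most $\Gamma=\Lambda\log(1/\tau)+1=O(\Lambda^2)$. Since $c_a\ge\tau$, we have $|S|\le\Gamma/\tau$.

Let $\Delta=\bar F(S^*)-\bar F(S)$, and suppose $\Delta>\tau$. By submodularity, some item has ratio at least $\Delta/\Lambda$. The chosen item thus has ratio at least $(\Delta-\tau)/\Lambda$, and adding it multiplies $\Delta-\tau$ by at most $e^{-c_a/\Lambda}$. At termination $\Delta\le2\tau$, and so

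$$EU(S)\ge E\mu_*-8\tau W.\tag{6}$$

**Test regret.** Run PUCB with the items of $S$ as separate arms and with weights $\sqrt Wc_a$. By (5) and $H_0\le n$, its regret to item $a$ is at most $ne_a+O(\Gamma\sqrt{Wn\log n})$. Its expected payoff is therefore at least $nU(S)-\tilde O(\sqrt{Wn})$. With (6), this gives the claimed regret.

**Implementing step 1.** The gain is the expectation of

$$\tau\sum_\theta\phi_{a,\theta}\prod_{a'\in S}(1-\phi_{a',\theta}).$$

The costs ensure that

$$\sum_{a\in S}e_a^{-2}\le\frac{\Gamma}{\tau^2W}\le\Gamma BL^2.\tag{7}$$

Pack the items of $S$ with $e_a^2B\ge1$ into $O(\Gamma L^2)$ blocks, each with $\sum e_a^{-2}\le2B$. The OR of a block's checks uses $O(\Lambda B)$ pulls. By Fact 1, their part of the product is within $\eta$ of a polynomial of degree $O(\Lambda\sqrt\Gamma L)$ in these block checks.

Divide the remaining items into $O(\Lambda)$ classes with $e_a\in[e,2e)$. By (7), such a class has at most $4\Gamma BL^2e^2$ items. Composing Fact 1 with Lemma 2(b) approximates its part of the product in degree

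$$O(\Lambda Le\sqrt{\Gamma B})\cdot O\left(\Lambda/(e\sqrt B)\right)=O(\Lambda^2\sqrt\Gamma L).$$

Finally, $e_a\ge H_0^{-1/2}$, so the single factor $\phi_{a,\theta}$ has degree $O(\Lambda L)$ in a check with $O(\Lambda B)$ pulls. By Lemma 1, each summand is within $O(\Lambda\eta)$ of a member of $\mathcal E(\Lambda^{O(1)}LB,\,e^{\Lambda^{O(1)}L})$. When $L=1$, every item uses Lemma 2(a), and (7) lets us run all the checks directly, with output bounded by 1.

The estimator depends on $a$ only through its arm and its rank. In each episode, draw an arm, a rank and a threshold uniformly and run the corresponding estimator. Credit the importance-weighted output to every item with that arm and rank, and credit zero to the others. This estimates all gains at once and enlarges the outputs by at most $K^2$. Hoeffding's inequality and a union bound over items and steps give the stated $T$, with failure probability at most $1/n$. □

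*Proof of the upper bound in Theorem 3* Regret $n$ is trivial, and UCB1 [2] gives $\tilde O(\sqrt{Kn})$. Put $m'=\lfloor\min\{m,n\}/\Lambda^c\rfloor$. If $m'=0$, then $H\le\Lambda^{2c}$ and the trivial bound suffices. Otherwise apply Lemma 7 with

$$L=\min\left\{m',\ \lfloor n/m'\rfloor,\ 1+\lfloor\log T/(2\Lambda^c)\rfloor\right\},\qquad B=\lfloor m'/L\rfloor.$$

The training budgets are respected, and $H/\Lambda^{O(1)}\le H_0\le n$. □

### 4.2 Hiding the useful arms

A bandit has no extra levels with which to amplify a margin. Instead we use a known set of arms that is at least as good as every decoy, and hide one further set that is sometimes better.

Arrange arms in pairs with means $\frac12\pm w$. Given $0\le e\le1/4$ and real $|x|\le1/4$, let $\rho_x$ be the following law for $w$. With probability $x^2/(x^2+e^2)$ the pair is *active*, and $w=\pm\sqrt{x^2+e^2}$ with a random sign. Otherwise $w=0$. Under $\rho_0$, the pair is inactive.

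**Lemma 8** *Let $\ell(x)$ be the likelihood under $\rho_x$, relative to fair coins, of a history of $q$ pulls from one pair. Then $\ell$ is a polynomial of degree at most $q$, and for complex $|x|\le1/4$,*

$$|\ell(x)|\le e^{16q(\operatorname{Im}x)^2}\ell(|x|),$$

*where the base of the exponential is Euler's number.*

*Proof* By symmetry, $\ell(x)=E(1+2w)^{q-l}(1-2w)^l$ for some $l\le q/2$. Put $t=x^2+e^2$ and $G(t)=\sum_i\binom{q-2l}{2i}(4t)^i$. Then

$$\ell(x)=1+x^2\frac{(1-4t)^lG(t)-1}t=(1-4t)^l\left[1+e^2\frac{(1-4t)^{-l}-1}t+x^2\frac{G(t)-1}t\right].$$

The first expression gives the degree. The bracket is a convergent power series in $x^2$ with nonnegative coefficients, so its absolute value is at most its value at $|x|$. Also

$$|1-4t|^2=(1-4e^2-4|x|^2)^2+16(1-4e^2)(\operatorname{Im}x)^2.$$

Since $1-4e^2-4|x|^2\ge1/2$, each of the $l$ outside factors exceeds its value at $|x|$ by a factor at most $\exp(32(\operatorname{Im}x)^2)$. □

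*Proof of the lower bound in Theorem 3* The usual lower bound [3], with a fresh uniformly random best arm among $\lfloor W/2\rfloor$ known arms, gives $\Omega(\min\{n,\sqrt{Wn}\})$. This handles $H=n$. Assume now that $H<n$, so $m<n$.

**Arms and predictors.** If $W<16\log K$, set $k=r=1$. Otherwise set $k=\lfloor W/(8\log K)\rfloor$ and $r=\lceil k\log K\rceil$. Then $k\ge W/(16\log K)$ and $4(r+k)\le W$. In the second case, $4(r+k)+2\le W$.

Use $r$ *baseline* pairs and as many *groups* of $k$ pairs as will fit. The groups contain at least $K/4$ pairs. Leftover arms have mean 0. Predictor $M^g$ spreads half its weight over the baseline and group $g$, and half over all arms.

**Distributions.** For an integer $D$ chosen below and $0\le j<12D$, define

$$\omega_j=\frac{\pi j}{6D},\qquad x_j=\frac{\sin\omega_j}8,\qquad F_j=\left(\frac{\sin D\omega_j}{D\sin\omega_j}\right)^4,$$

with $F_0=F_{6D}=1$. Thus $x_1=\Theta(1/D)$. Use $\rho_x$ with $e=\sqrt{k-1}\,x_1$.

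The kernel defining $F_j$ is a trigonometric polynomial of degree $4(D-1)$. Alternating sums on this grid annihilate frequencies of absolute value below $6D$. So every trigonometric polynomial $p$ of degree at most $D$ satisfies

$$\sum_j(-1)^jF_j\,p(\omega_j)=0.\tag{8}$$

Let $\pi_j=c_0F_j\max\{1,4|x_j|/x_1\}$, with $c_0$ chosen so that these sum to 1. If $j$ is at distance $i\ge1$ from $\{0,6D,12D\}$, then $F_j\le81/i^4$ and $|x_j|/x_1\le i$. Hence $c_0=\Omega(1)$.

Let $R$ be 0 with probability $1/2$, and otherwise uniform on $[0,1]$. Define an episode distribution $P_g(x,y)$ as follows. Baseline pairs have law $\rho_x$, and pairs in group $g$ have law $\rho_y$. Each other group draws its own $R$ and uses $\rho_{Rx}$. Pairs are independent given these parameters.

Under $Q_\emptyset$, choose $j$ with probability $\pi_j$ and use $P_g(x_j,R|x_j|)$. This does not depend on $g$. With $Y$ uniform on $[x_1/2,x_1]$, set

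$$Q_g=Q_\emptyset+c_0\sum_j(-1)^jF_j\left(E_YP_g(x_j,Y)-P_g(x_j,0)\right).\tag{9}$$

This is a probability distribution. When $x_j=0$, it moves all the mass from $y=0$ to $y=Y$. For other $j$, the distribution $Q_\emptyset$ supplies mass at least $c_0F_j$ at $y=0$, and density $2c_0F_j/x_1$ on $[x_1/2,x_1]$. These cover either subtraction.

If $x=0$, group $g$ contains an optimal arm. If $x\ne0$, every active baseline pair contains one, since no group's parameter exceeds $|x|$ in absolute value. The baseline then has no active pair with probability at most $(1-1/k)^r$. This is 0 for $k=1$ and at most $1/K$ otherwise. Hence $E_{Q_g}[1/M^g_*]\le W$.

**Training.** Fix $y$ and an event determined by an $m$-pull procedure, and let $f(x)$ be its probability under $P_g(x,y)$. Condition on the multipliers $R$, apply Lemma 8 to each pair whose parameter depends on $x$, and sum over transcripts. This shows that $f$ has degree at most $m$ and that $|f(x)|\le\exp(16m(\operatorname{Im}x)^2)$ for $|x|\le1/4$. Consequently

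$$\left|f\left(\tfrac18\sin\omega\right)\right|\le\exp\left(m(\operatorname{Im}\omega)^2/2\right)\qquad(|\operatorname{Im}\omega|\le1).$$

Shifting the contour by $|l|/m$ bounds the $l$th Fourier coefficient by $\exp(-l^2/(2m))$ for $|l|\le m$. Higher coefficients vanish.

By (8) and (9), one episode distinguishes $Q_g$ from $Q_\emptyset$ with advantage at most $4m\exp(-D^2/(2m))$, and with no advantage if $D\ge m$. Take

$$D=\left\lceil C'\max\left\{\sqrt H,\ \sqrt k,\ \sqrt{kn/K}\right\}\right\rceil$$

for a large constant $C'$. Since $m<n\le T$, the complete training transcripts have total variation distance at most $1/8$. Also $a:=\sqrt k\,x_1$ is at most $\min\{1/4,\sqrt{K/(512n)}\}$.

**Testing.** With probability $2c_0$ we have $x=0$. Each pair of group $g$ is then active with probability between $1/(4k)$ and $1/k$. So with constant probability exactly one pair is active, with $|w|\in[a/2,a]$. Condition on this event and on $|w|$. For uniform $g$, the active pair is uniform among at least $K/4$ pairs, and its sign is uniform.

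Compare with training under $Q_\emptyset$ followed by a test in which no pair is active. There the designated optimal arm receives at most $n/2$ pulls on average. A pull of the active pair contributes at most $4a^2$ to the Kullback–Leibler divergence. Pinsker's and Jensen's inequalities bound the average total variation distance by

$$\tfrac18+\sqrt{8a^2n/K}\le\tfrac14.$$

The optimal arm thus receives at most $3n/4$ pulls on average. The regret is $\Omega(na)=\Omega(n\sqrt k/D)$, which is the claimed bound up to a factor $O(\sqrt{\log K})$. □

## 5 Discussion

A predictor can be learned from episodes that are much too short to identify a best arm or a winner. For bandits, the required length falls like $n/\log T$ until it reaches $\sqrt n$. For game trees with constant margin, it falls like $n/(\log T)^{2\alpha-1}$ until it reaches $n^{1/(2\alpha)}$. The difference arises because alpha-beta search already avoids most leaves, whereas the floor is set by the square root of the size of the whole pruned tree.

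These are worst-case statements about information. A polynomial saving in length costs a superpolynomial number of episodes, and our procedures enumerate the predictor class. Theorem 2 therefore also says something about practice. The presence of an accurate predictor in the class cannot by itself explain efficient learning from very short searches. An explanation must use more structure, such as values at internal nodes that can be learned and reused across positions.

We have not optimized the logarithmic factors or the dependence on $N$ in Theorem 1, and we have kept training and testing separate. An open question is what replaces (1) for trees of arbitrary shape. Fact 1 does not depend on the shape, so we expect the same floor. The intermediate regime should depend on how the cost of alpha-beta search is distributed among subtrees.
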